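\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{^\top}
\newcommand{\Tmix}{T_{\mathrm{mix}}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Tht}{\widetilde\Theta}
\newcommand{\bs}{\bar s}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{Tr}

\title{The Mixing Time of Regularized Dikin Walks:\\ a Covariance Formula, Hardy Inequalities and Smoothed Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast the soft-threshold Dikin walk mixes on a given logconcave distribution truncated on a polytope with $m$ constraints in $\R^n$. The worst-case bound of Jiang and Chen is $\Ot((m+\kappa)n)$, where $\kappa$ is the condition number. We show that the answer is governed by one eigenvalue: the largest eigenvalue $\rho$ of the covariance matrix, measured in the walk's metric at the mean. First, the warm-start mixing time is $\Tht(n\rho)$ whenever each constraint either stays away from the distribution or cuts into it to a non-negligible depth. On every instance it lies between $\Omega(n\rho)$ and $\Ot(n\rho+n\sqrt{m\rho})$, and both ends are attained. Second, we give a smoothed analysis. After a Gaussian perturbation of size $\sigma$ of arbitrary constraints, the formula $n\rho$ is correct up to a factor $\Ot(\chi^2/\sigma^2)$, where $\chi$ is the ratio of the largest to the average covariance eigenvalue. Third, the unmodified walk mixes in $\Tht(n)$ steps on the Birkhoff polytope, on Gaussians truncated by $O(n)$ random halfspaces that retain mass $e^{-O(n)}$, and on well-conditioned Gaussians truncated on an orthant. The previous bounds for these families are quadratic. The proofs transfer the Kannan--Lov\'asz--Simonovits inequality from the Euclidean metric to the metric of the logarithmic barrier, by means of Hardy and trace inequalities for logconcave measures.
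\end{abstract}

\section{Introduction}

Logconcave distributions truncated on polytopes arise as posteriors in probit and tobit models, in volume computation, and in the study of metabolic networks. The Dikin walk is a basic sampler for them. Its Gaussian proposals are shaped by the Hessian of the logarithmic barrier, so they become shorter near the boundary.

Kannan and Narayanan~\cite{KN12} proved that the walk samples a polytope uniformly in $\Ot(mn)$ steps from a warm start. Jiang and Chen~\cite{JC25} proved the bound $\Ot((m+\kappa)n)$ for the regularized walk of~\cite{MV23} on strongly logconcave targets. Without constraints this is the $\Ot(\kappa n)$ bound for Random Walk Metropolis, so each constraint is charged $n$ extra steps. Jiang and Chen also began an analysis beyond the worst case. They reduced the charge for constraints that miss a high-probability ball.

This leaves open the cost of the constraints that do shape the distribution. A centered Gaussian on an orthant has $n$ of them, and the bounds above give $n^2$ steps. The factor $m$ comes from isoperimetry. The known proofs use the cross-ratio distance, which controls the $\ell_\infty$ norm of the relative change in the slacks. The walk moves according to the $\ell_2$ norm of that change.

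We prove an isoperimetric inequality for the $\ell_2$ metric itself. It shows that the cost of the constraints is the \emph{operator norm} of the covariance matrix of the normalized slacks, apart from a degeneracy that we identify and quantify. The number $m$ is an upper bound on the \emph{trace} of the same matrix.

\subsection{Problem Setup and Notations}

Let $s_i(x)=a_i\tp x-b_i$ for $i\in[m]$, where $m\ge1$ and $a_i\ne0$. Let $A$ be the matrix with rows $a_i\tp$. The polytope $K=\{x\in\R^n: s_i(x)>0\ \forall i\}$ may be unbounded. The target distribution $\Pi$ has density
\[
\pi(x)=Z^{-1}e^{-f(x)}\one_K(x),\qquad f\in C^2(\R^n),\quad 0\preceq\nabla^2f\preceq\beta I,\quad 0<Z<\infty .
\]
We allow $\beta=0$, which includes uniform distributions. When also $\nabla^2f\succeq\alpha I$ with $\alpha>0$, we write $\kappa=\beta/\alpha$. The mean and covariance of $\Pi$ are $\bar x$ and $\Sigma$, and $\bs_i=s_i(\bar x)$. Expectations are under $\Pi$ unless another law is specified. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $|v|_B^2=v\tp Bv$, and $\sd$ for standard deviation.

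A distribution $\mu_0$ is $M$-warm if $\mu_0\le M\Pi$. Throughout, we fix $M\ge2$ and $0<\epsilon\le1/8$, and set
\[
\xi=\frac{\epsilon}{4M},\qquad \zeta=\Big(\frac{\epsilon}{2Mmn}\Big)^{C_0},\qquad L=\log\frac1\zeta .
\]
The letters $c,C$ denote positive universal constants. They do not depend on $C_0$, which is a sufficiently large universal constant chosen last. We write $X\lesssim Y$ for $X\le CL^CY$. The symbols $\Ot$ and $\Tht$ hide the same factors.

\subsection{The Soft-Threshold Dikin Walk}

The local metric is
\[
G(x)=\beta I+\sum_{i=1}^m\frac{a_ia_i\tp}{s_i(x)^2}.
\]
It is positive definite even if $\beta=0$, because then $f$ is affine and $Z<\infty$ forces $A$ to have rank $n$. From $x$, the kernel $\mathcal T_x$ proposes a point from $\mathcal N(x,\frac{r^2}{n}G(x)^{-1})$ and applies the Metropolis filter for $\Pi$. The step size $r\le1$ is the universal constant of Fact~\ref{fact:overlap} below. The walk is the lazy version of $\mathcal T$. This is the algorithm analyzed in~\cite{JC25}, and for $f=0$, $\beta=0$ it is the classical Gaussian Dikin walk. We let $\Tmix$ be the least number of steps after which the walk is within total variation distance $\epsilon$ of $\Pi$ from every $M$-warm start.

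\subsection{Main Contributions}

First, we bound the mixing time of each instance from above and below in terms of
\[
\rho:=\big\|\Sigma^{1/2}G(\bar x)\Sigma^{1/2}\big\| .
\]
The bounds match up to logarithms unless some constraints \emph{graze} the distribution: they come close to it, yet deleting one of them uncovers almost no mass at any appreciable depth. We also find the sharp worst-case cost of grazing constraints.

Second, we show that a small random perturbation of the constraints removes grazing. This gives a smoothed analysis of the Dikin walk in the sense of Spielman and Teng~\cite{ST04}.

Third, we determine the mixing time on three standard families. In each of them it is nearly linear in the dimension.

\subsection{Paper Organization}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:results} states the results and outlines the argument. Section~\ref{sec:iso} proves the isoperimetric inequality, and Section~\ref{sec:proofs} derives the mixing bounds. Section~\ref{sec:disc} lists what remains open.

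\section{Related Works}\label{sec:related}

\subsection{Dikin Walks and Other Barrier Samplers}

Most work after~\cite{KN12} reduces the dependence on $m$ by reweighting the constraints \cite{CDWY18,KV24,JC25,Koo26}. This line recently reached $\Ot(n^2)$ steps \cite{CK26,Lu26}. Other work keeps the logarithmic barrier and takes longer steps. For uniform sampling, Lee and Vempala~\cite{LV18} obtained $\Ot(mn^{2/3})$ iterations with Riemannian Hamiltonian Monte Carlo. Gu, Shi, Tian and Yang~\cite{GSTY26} obtained $\Ot(m)$ iterations with a proximal sampler. Both bounds contain the isoperimetric factor $m$, which is the factor we improve. To our knowledge, no earlier result gives matching bounds for the Dikin walk instance by instance. Table~\ref{tab} compares the bounds for Dikin walks.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|}
\hline
Metric & Instances & Mixing time\\
\hline
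logarithmic \cite{KN12} & $f=0$ & $\Ot(mn)$\\
logarithmic$+\ell_2$ \cite{JC25} & strongly convex $f$ & $\Ot((m+\kappa)n)$\\
Lewis, John, Lee--Sidford \cite{CK26} & linear $f$ & $\Ot(n^2)$\\
\hline
logarithmic$+\ell_2$ (this paper) & all & $\Omega(n\rho)$, $\Ot(n\rho+n\sqrt{m\rho})$\\
logarithmic$+\ell_2$ (this paper) & no grazing constraint & $\Tht(n\rho)$\\
logarithmic (this paper) & Birkhoff polytope & $\Tht(n)$\\
\hline
\end{tabular}
\caption{Warm-start mixing times of Dikin walks.}\label{tab}
\end{table}

\subsection{Isoperimetry}

Kannan, Lov\'asz and Simonovits (KLS)~\cite{KLS95} conjectured that the covariance matrix determines the Euclidean isoperimetry of a logconcave measure. The conjecture is now a theorem \cite{SZ26,BKL26,BK26}. The earlier logarithmic bound of Klartag~\cite{Kla23} is enough for us. Jiang and Chen~\cite{JC25} combined Euclidean isoperimetry with isoperimetry in the Hilbert metric. Lee and Vempala~\cite{LV18} proved isoperimetry in a Hessian metric when the density itself contains the barrier.

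We use several known tools. Duality through the Neumann problem and Reilly's formula appears in \cite{Kla09,KM17}, and a related duality was applied to hit-and-run in~\cite{KV26}. Displacement interpolation is due to McCann~\cite{McC97}. The principle that concentration implies isoperimetry under convexity is due to E.~Milman~\cite{Mil09}. His theorem assumes nonnegative curvature, which is not available for the barrier metric. We argue instead by localization, in the spirit of~\cite{Eld13}, with Gaussian and Gamma observations. Such observations define the samplers of \cite{GLL+23,GSTY26}, where the Gamma shape is a positive integer. We use them in the analysis, with a small shape.

\section{Main Results}\label{sec:results}

\subsection{Two Parameters of an Instance}

The first parameter is $\rho$. Within a factor of two it equals
\[
\beta\|\Sigma\|+\big\|\Cov\big(s_1/\bs_1,\dots,s_m/\bs_m\big)\big\| .
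\]
Each normalized slack has variance at most one, so $\rho\le\beta\|\Sigma\|+m$. For strongly convex $f$ this gives $\rho\le\kappa+m$. We will also see that $\rho\gtrsim1$.

The second parameter records what happens when one constraint is deleted. Let $K_{-i}=\{x:s_j(x)>0\ \forall j\ne i\}$, and let $\Pi_i$ be the measure with density $Z^{-1}e^{-f}\one_{K_{-i}}$. It agrees with $\Pi$ on $K$, and its total mass may be infinite.

\begin{definition}
Let $0<\delta\le\frac12$. Constraint $i$ is \emph{$\delta$-far} if $\Pi(s_i\le\delta\bs_i)\le\zeta$. It is \emph{$\delta$-cutting} if $\Pi_i(s_i\le-\delta\bs_i)\ge\zeta^2$. It is \emph{$\delta$-grazing} if it is neither. We denote by $N(\delta)$ the number of $\delta$-grazing constraints.
\end{definition}

Being cutting is a weak requirement. The constraint only has to remove an inverse-polynomial amount of mass beyond depth $\delta\bs_i$.

\subsection{The Mixing Time of a Given Instance}

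\begin{theorem}\label{th:main}
For every instance and every $0<\delta\le\frac12$,
\[
c\,n\rho\;\le\;\Tmix\;\lesssim\;n\Big(\frac{\rho}{\delta^2}+\sqrt{\rho\,N(\delta)}\Big).
\]
In particular, $\Tmix=\Tht(n\rho)$ if $N(\delta)\lesssim\rho$ for some $\delta\gtrsim1$.
\end{theorem}

Theorem 3 of~\cite{JC25} charges $n$ steps for every constraint that meets a high-probability ball. Theorem~\ref{th:main} counts only the grazing constraints, and it counts them under a square root. The next corollary makes no assumption about them.

\begin{corollary}[all instances]\label{cor:all}
Every instance satisfies
\[
c\,n\rho\le\Tmix\lesssim\min\big\{n\rho+n\sqrt{m\rho},\ n^{3/2}\rho\big\}.
\]
For every $n\ge2$ and $\rho_0\in[1,n]$ there is an instance with $m=2n$, $\rho=\Theta(\rho_0)$ and $\Tmix\ge c\,n\sqrt{m\rho}$.
\end{corollary}

Thus the walk can need order $mn$ steps only if $\rho\gtrsim m$.

The upper bounds come from the following KLS-type inequality for the metric $G$. Let
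\[
\ell(x,y)=\int_0^1|y-x|_{G(x+u(y-x))}\,du
\]
be the length of a segment, and let $\ell(S_1,S_2)$ be its infimum over $x\in S_1$, $y\in S_2$. The length $\ell(x,y)$ is at least the Riemannian distance, so the inequality holds for that distance too.

\begin{theorem}\label{th:iso}
Let $0<\delta\le\frac12$ and $D^2=\rho/\delta^2+\sqrt{\rho N(\delta)}$. Every measurable partition $K=S_1\sqcup S_2\sqcup S_3$ satisfies
\[
\Pi(S_3)\gtrsim\frac{\ell(S_1,S_2)}{D}\big(\min\{\Pi(S_1),\Pi(S_2)\}-\xi\big)_+ .
\]
\end{theorem}

\subsection{Smoothed Analysis}

Let $\chi=n\|\Sigma\|/\tr\Sigma\ge1$ be the ratio of the largest to the average eigenvalue of $\Sigma$.

\begin{theorem}\label{th:smooth}
Fix any $f$ as above, any $b\in\R^m$, any vectors $a_i^0$ with $|a_i^0|\le1$, and $0<\sigma\le1$. Let $a_i=a_i^0+\sigma g_i/\sqrt n$, where the $g_i\sim\mathcal N(0,I)$ are independent. With probability at least $1-\epsilon$ the following holds: if the perturbed instance has $0<Z<\infty$, then
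\[
c\,n\rho\le\Tmix\lesssim\frac{\chi^2}{\sigma^2}\,n\rho .
\]
Here $\rho$ and $\chi$ refer to the perturbed instance.
\end{theorem}

The ratio $\chi$ is bounded under mild conditions. If $f$ is strongly convex and $K$ retains a fraction $e^{-\Lambda n}$ of the untruncated mass, then $\chi\le C\kappa e^{2\Lambda}$ (see Section~\ref{sec:families}).

\subsection{Families with Nearly Linear Mixing Time}

\begin{corollary}[Birkhoff polytope]\label{cor:birk}
For the uniform distribution on $k\times k$ doubly stochastic matrices, where $n=(k-1)^2$ and $m=k^2$, the Dikin walk has $\Tmix=\Tht(n)$.
\end{corollary}

\begin{corollary}[random constraints]\label{cor:rand}
Let $f(x)=|x|^2/2$ and $\beta=1$. Fix $\Lambda>0$ and numbers $b_i\le1$, and let the $a_i\sim\mathcal N(0,I/n)$ be independent. With probability at least $1-\epsilon$, if $K$ has standard Gaussian measure at least $e^{-\Lambda n}$, then $n\lesssim\Tmix\lesssim C_\Lambda(m+n)$. The constant $C_\Lambda$ depends only on $\Lambda$.
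\end{corollary}

\begin{corollary}[independent constraints]\label{cor:ind}
Suppose that $f$ is strongly convex and the rows of $A$ are linearly independent. Let $\Delta$ be the diagonal part of $(AA\tp)^{-1}$ and let $\gamma=\|A\tp\Delta A\|$. Then $\Tmix\lesssim\gamma\kappa n$.
\end{corollary}

The number $\gamma$ lies between $1$ and the condition number of $AA\tp$. The motivating example of~\cite{JC25} is $\mathcal N(\mu,S)$ truncated on the positive orthant. After whitening it has $\kappa=1$ and $AA\tp=S$. So for every $\mu$ the walk mixes in $\Ot(n\,\|S\|\|S^{-1}\|)$ steps.

\subsection{Main Lemmas and Proof Outline}

Call $h$ a \emph{test function} if it is bounded and Lipschitz on $K$ and $\E h=0$. A vector field $v\in L^2(\Pi)$ is a \emph{flow} for $h$ if
\[
\E[h\varphi]=\E\langle v,\nabla\varphi\rangle\qquad\text{for all bounded Lipschitz }\varphi .
\]
A Poincar\'e inequality in the metric $G$ follows from flows with small energy $\E|v|_G^2$. We show that the optimal \emph{Euclidean} flow already has small energy. It is tangent to the facets, so the numerator of $(a_i\tp v)^2/s_i^2$ vanishes on the facet where the denominator does.

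We write $\|g\|_{H^1}^2=\E(g^2+|\nabla g|^2)$, with Frobenius norms for vector fields. We say that $g\in H^1(\Pi)$ \emph{vanishes on facet $i$} if its trace on $K_{-i}\cap\{s_i=0\}$ is zero. Put $\eta_0=\zeta^{1/4}$.

\begin{lemma}[Tangent flow]\label{lem:flow}
Assume $\Sigma\preceq I$. Every test function $h$ has a flow $v$ with $\|v\|_{H^1}^2\lesssim\E h^2$ such that $a_i\tp v$ vanishes on facet $i$ for each $i$.
\end{lemma}

The next lemma is the main new step. The classical proof of Hardy's inequality follows parallel lines down to the facet. In high dimension such lines are usually blocked by other facets. We use the segments of an optimal transport map toward the mass that the constraint has cut off. Convexity keeps these segments inside $K_{-i}$, and the KLS inequality keeps them short.

\begin{lemma}[Hardy and trace inequalities]\label{lem:hardy}
Assume $\Sigma\preceq I$ and fix $i$. In each case below there is a set $E_i$, independent of $g$, with $\Pi(E_i^c)\le\zeta$.
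\begin{enumerate}
\item[(a)] If constraint $i$ is not $\delta$-grazing, then every $g\in H^1(\Pi)$ vanishing on facet $i$ satisfies
\[
\E\Big[\one_{E_i}\frac{g^2}{(s_i+\eta_0\bs_i)^2}\Big]\lesssim\frac{\|g\|_{H^1}^2}{\delta^2\bs_i^2}.
\]
\item[(b)] For any constraint and any $\eta\in[\eta_0,1]$, every $g\in H^1(\Pi)$ satisfies
\[
\E\Big[\one_{E_i}\frac{g^2}{(s_i+\eta\bs_i)^2}\Big]\lesssim\frac{\|g\|_{H^1}^2}{\eta\,\bs_i^2}.
\]
\end{enumerate}
\end{lemma}

We apply Lemma~\ref{lem:hardy} to $g=a_i\tp v$. A single field $v$ serves all the constraints, so the sum over $i$ produces the operator norm of $\sum_ia_ia_i\tp/\bs_i^2$. This is how $m$ is replaced by $\rho$.

The remaining two lemmas turn the energy bound into isoperimetry. Define
\[
\Phi(x)=\big(\sqrt\beta\,x,\ \log s_1(x),\dots,\log s_m(x)\big)\in\R^{n+m}.
\]
We say that $\Phi$ is \emph{concentrated at radius $R$} if for every $1$-Lipschitz $F:\R^{n+m}\to\R$ there is a number $c_F$ with $\Pi(|F\circ\Phi-c_F|>R)\le\xi$.

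\begin{lemma}[Flows give concentration]\label{lem:conc}
Let $J\subseteq[m]$ and $\eta\in[\eta_0,1]$. Put $\eta_i=\eta$ for $i\in J$ and $\eta_i=\eta_0$ otherwise, and let
\[
G_*(x)=\beta I+\sum_i\frac{a_ia_i\tp}{(s_i(x)+\eta_i\bs_i)^2}.
\]
Suppose that $\Gamma>0$, that $\Pi(E^c)\le m\zeta$, and that every test function $h$ has a flow $v$ with
\begin{equation}\label{eq:energy}
\E\big[\one_E|v|_{G_*}^2\big]\le\Gamma^2\,\E h^2,\qquad \E|v|_{G_*}^2\le\eta_0^{-2}\Gamma^2\,\E h^2 .
\end{equation}
Then $\Phi$ is concentrated at a radius $R\lesssim1+\Gamma+\sqrt{|J|\eta}$.
\end{lemma}

\begin{lemma}[Concentration gives isoperimetry]\label{lem:milman}
If $\Phi$ is concentrated at radius $R$, then every measurable partition $K=S_1\sqcup S_2\sqcup S_3$ satisfies
\[
\Pi(S_3)\ge\frac{c\,\ell(S_1,S_2)}{R}\big(\min\{\Pi(S_1),\Pi(S_2)\}-\xi\big).
\]
\end{lemma}

\section{Isoperimetry in the Barrier Metric}\label{sec:iso}

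\subsection{Preliminaries on Logconcave Measures}

\begin{fact}[see \cite{LV07} for (a), and \cite{BP65} for (b) and (c)]\label{fact:1d}
Let $Y$ be a real random variable with logconcave density $p$ and standard deviation $\varsigma$.
\begin{enumerate}
\item[(a)] $1/(\sqrt{12}\,\varsigma)\le\sup p\le1/\varsigma$, and $\PP(|Y-\E Y|\ge u\varsigma)\le e^{1-u}$.
\item[(b)] $\E[Y-u\mid Y>u]$ is nonincreasing in $u$. Hence $\E(Y-u)_+\le2\varsigma\,\PP(Y>u)$ when $u$ is at least the median.
\item[(c)] If $Y\ge0$ and $\E Y=1$, then $\varsigma\le1$ and $\PP(Y\le u)\le u$ for all $u\ge0$.
\end{enumerate}
\end{fact}

\begin{fact}[\cite{Kla23,GM83}]\label{fact:kls}
A logconcave probability measure $\mu$ on $\R^n$ with $\Cov\mu\preceq I$ has Poincar\'e constant at most $C\log(2n)$. A $1$-Lipschitz function differs from its mean by more than $u$ with $\mu$-probability at most $C\exp(-cu/\sqrt{\log(2n)})$.
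\end{fact}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] If $\mu\le3\nu$ are logconcave probability measures, then $c\Cov\nu\preceq\Cov\mu\preceq3\Cov\nu$.
\item[(ii)] $\Pi_i(s_i>-\bs_i/2)\le2$.
\item[(iii)] If constraint $i$ is not $\delta$-far, then $\bs_i\le4L\sd(s_i)$. Moreover $N(\delta)\lesssim n\rho$.
\item[(iv)] $\rho\ge1/(16L^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The upper bound is immediate. For the lower bound, apply the density bounds of Fact~\ref{fact:1d}(a) to one-dimensional marginals.

(ii) By the Pr\'ekopa--Leindler inequality, $S(u)=\Pi_i(s_i>u)$ satisfies $S(-u)S(u)\le S(0)^2=1$. Fact~\ref{fact:1d}(c) gives $S(\bs_i/2)\ge1/2$.

(iii) We have $\zeta<\Pi(s_i\le\bs_i/2)\le\exp(1-\bs_i/(2\sd(s_i)))$, which gives the first claim. The second follows from $\sum_i\Var(s_i)/\bs_i^2\le\tr(\Sigma G(\bar x))\le n\rho$.

(iv) Since $\rho\ge\Var(s_i)/\bs_i^2$, part (iii) lets us assume that all constraints are $\frac12$-far. Suppose $\rho\le1/400$, and take $w$ with $|w|_{\Sigma^{-1}}=10$. Then $|w|_{G(\bar x)}\le1/2$. With probability at least $1/2$ we have $s_i(x)>\bs_i/2$ for all $i$. For such $x$, both $x\pm w$ lie in $K$, and smoothness gives $\sqrt{\pi(x+w)\pi(x-w)}\ge e^{-1/8}\pi(x)$. So the translates of $\Pi$ by $\pm w$ have Hellinger affinity at least $0.4$. By Chebyshev's inequality, the hyperplane through $\bar x$ with normal $\Sigma^{-1}w$ separates these translates up to mass $1/100$ each. Their affinity is therefore at most $0.2$, a contradiction.
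\end{proof}

\subsection{The Tangent Flow}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Take smooth bounded convex domains $\Omega_k\uparrow K$ with $\Pi(\Omega_k)\ge1/2$. Let $\E_k$ denote expectation under $\Pi$ conditioned on $\Omega_k$. This measure has covariance at most $2I$. Solve the Neumann problem
\[
-\operatorname{div}\nabla u_k+\langle\nabla f,\nabla u_k\rangle=h-\E_kh\quad\text{in }\Omega_k,\qquad\partial_{\mathbf n}u_k=0\quad\text{on }\partial\Omega_k .
\]
The weighted Reilly formula (see~\cite{KM17}) expresses $\E_k(h-\E_kh)^2$ as the sum of $\E_k\|\nabla^2u_k\|_F^2$, the term $\E_k|\nabla u_k|_{\nabla^2f}^2$, and a boundary integral of the second fundamental form. The last two terms are nonnegative by convexity. Integration by parts and Fact~\ref{fact:kls} give $\E_k|\nabla u_k|^2\lesssim\E_k(h-\E_kh)^2$. Hence
\[
\E_k\big(|\nabla u_k|^2+\|\nabla^2u_k\|_F^2\big)\lesssim\E h^2 .
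\]
Along a subsequence, $\one_{\Omega_k}\nabla u_k$ and $\one_{\Omega_k}\nabla^2u_k$ converge weakly in $L^2(\Pi)$. The limits are a field $v$ and its weak derivative, and $\|v\|_{H^1}^2\lesssim\E h^2$. The identity $\E_k[(h-\E_kh)\varphi]=\E_k\langle\nabla u_k,\nabla\varphi\rangle$ passes to the limit, so $v$ is a flow for $h$.

Taking $\varphi$ compactly supported in $K$ shows that $-\operatorname{div}(\pi v)=\pi h$. Now take $\varphi$ compactly supported in $K_{-i}$ and integrate by parts. The only remaining term is the integral of $\varphi\,e^{-f}a_i\tp v$ over $K_{-i}\cap\{s_i=0\}$. It is zero for all such $\varphi$, so $a_i\tp v$ vanishes on facet $i$.
\end{proof}

\subsection{Hardy and Trace Inequalities}

For a map $\Psi$ we write $\Psi_u(x)=(1-u)x+u\Psi(x)$.

\begin{lemma}[Short segments with low congestion]\label{lem:transport}
Let $\mu$ be a logconcave probability density with $\Cov\mu\preceq CI$. Let $U,V$ be Borel sets with $\mu(V)\ge\zeta^3$. There are a set $U'\subseteq U$ with $\mu(U\setminus U')\le\zeta^3$ and a Borel map $\Psi:U'\to V$ such that
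\[
|\Psi(x)-x|\lesssim1\quad(x\in U'),\qquad(\Psi_u)_\#(\mu|_{U'})\le CL\,\mu\quad(0\le u\le1/L).
\]
\end{lemma}

\begin{proof}
We may assume $\mu(U)>\zeta^3$. Write $\mu_U,\mu_V$ for the conditioned measures. By Fact~\ref{fact:kls} there is $R\lesssim1$ such that the $R$-neighborhood $S^R$ of any set with $\mu(S)\ge\zeta^{15}$ has measure at least $1-\zeta^{15}$. Thus $\mu_U(S)\le\mu_V(S^R)+\zeta^{12}$ for every closed $S$. Strassen's theorem~\cite{Str65} gives a coupling $(X,Y)$ of $\mu_U$ and $\mu_V$ with $\PP(|X-Y|>R)\le\zeta^{12}$. Also $\E|X-Y|^4\le Cn^2\zeta^{-3}$, since both marginals are at most $\zeta^{-3}\mu$. By Cauchy--Schwarz, $W_2^2(\mu_U,\mu_V)\le R^2+1$.

Let $\Psi$ be the Brenier map from $\mu_U$ to $\mu_V$, and let $p_u$ be the density of $(\Psi_u)_\#\mu_U$. For $\mu_U$-almost every $x$, the matrix $\nabla\Psi(x)$ is positive semidefinite and $p_u(\Psi_u(x))\det\nabla\Psi_u(x)=p_0(x)$; see~\cite{McC97}. Concavity of $\log\det$ gives $\det\nabla\Psi_u\ge(\det\nabla\Psi)^u$. Together with the logconcavity of $\mu$, this yields
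\[
p_u(\Psi_u(x))\le p_0(x)^{1-u}p_1(\Psi(x))^u\le\frac{\mu(\Psi_u(x))}{\mu(U)^{1-u}\mu(V)^u}.
\]
So $(\Psi_u)_\#(\mu|_U)\le\zeta^{-3u}\mu\le e^3\mu$ for $u\le1/L$.

By Markov's inequality, at least half of the mass of $U$ satisfies $|\Psi(x)-x|^2\le2(R^2+1)$. Keep $\Psi$ on that part, and repeat the construction on the rest of $U$ with the same $V$. After at most $CL$ rounds the remaining mass is at most $\zeta^3$. Adding the bounds for all rounds proves the lemma.
\end{proof}

We will apply the fundamental theorem of calculus along these segments to functions $g\in H^1(\mu)$. In our applications $\mu$ has a positive continuous density on an open convex set containing $U$ and $V$. Mollifications of $g$ converge in $H^1$ on its compact subsets. By the congestion bound, a subsequence then converges in $H^1(0,1/L)$ along almost every segment, and also at $u=0$. This justifies the calculation for almost every $x\in U'$.

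\begin{proof}[Proof of Lemma~\ref{lem:hardy}(a)]
Write $s=s_i$, $\bs=\bs_i$ and $d=\delta\bs$. If the constraint is $\delta$-far, take $E_i=\{s>d\}$. So assume that it is $\delta$-cutting and not $\delta$-far.

We first find mass just behind the facet. Let $p$ be the density of $s$ under $\Pi_i$, which is logconcave by Pr\'ekopa's theorem. Since the constraint is not far, $p(z)\ge\zeta/d$ for some $z\in(0,d)$. We claim that $p(-d)\ge\zeta^2/(3d)$. This is clear if $p(-d)\ge p(z)/e$. Otherwise logconcavity gives $p(-d-y)\le p(-d)e^{-y/(2d)}$ for $y\ge0$. Then $\zeta^2\le\Pi_i(s\le-d)\le2d\,p(-d)$, which proves the claim. By logconcavity again, $p\ge\zeta^2/(3d)$ on $[-d,z]$.

Let $\mu$ be the restriction of $\Pi_i$ to $\{s>-d\}$, normalized to a probability measure. By Lemma~\ref{lem:basic}(ii), $\mu\le\Pi\le2\mu$ on $K$. By Lemma~\ref{lem:basic}(i), $\Cov\mu\preceq CI$. Apply Lemma~\ref{lem:transport} to the following subsets of $K_{-i}$:
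\[
U=\{0<s\le d/(4L)\},\qquad V=\{-d<s\le-d/2\}.
\]
This is allowed because $\mu(V)\ge\zeta^2/12$. Set $E_i=K\setminus(U\setminus U')$, so that $\Pi(E_i^c)\le2\zeta^3$.

Since $g$ vanishes on facet $i$, its extension by zero belongs to $H^1(\mu)$. For $x\in U'$ put $u(x)=2s(x)/d\le1/(2L)$. We have $s(\Psi_u(x))\le s(x)-ud/2$, so $g(\Psi_u(x))=0$ for $u>u(x)$. The segment has length $\lesssim1$, so Cauchy--Schwarz gives
\[
g(x)^2\lesssim u(x)\int_0^{u(x)}|\nabla g(\Psi_u(x))|^2\,du .
\]
For $u\le u(x)$,
\[
\frac{u(x)}{(s(x)+\eta_0\bs)^2}\le\frac{2}{d\,(s(x)+\eta_0\bs)}\le\frac{4}{d^2(u+\eta_0)} .
\]
Integrating over $U'$ and using the congestion bound, we obtain
\[
\int_{U'}\frac{g^2\,d\mu}{(s+\eta_0\bs)^2}\lesssim\frac1{d^2}\int_0^{1/L}\frac{du}{u+\eta_0}\int|\nabla g|^2d\mu\lesssim\frac{\E|\nabla g|^2}{d^2}.
\]
On $K\setminus U$ the weight $(s+\eta_0\bs)^{-2}$ is at most $16L^2/d^2$. This proves (a).
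\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hardy}(b)]
Write $s=s_i/\bs_i$ and fix $\theta\in[\eta,1]$. Fact~\ref{fact:1d}(c) and Markov's inequality give $\Pi(1/4\le s\le4)\ge1/2$. So for some $z\ge1/4$ the slab $V=\{z\le s\le z+\theta\}$ has measure at least $\theta/10\ge\zeta^3$. Apply Lemma~\ref{lem:transport} to $\mu=\Pi$, the set $U_\theta=\{s\le\theta\}$ and $V$.

For $x\in U_\theta'$ we have $s(\Psi_u(x))\in[uz,uz+\theta]$. Hence a fixed point of $K$ can lie in the image of $\Psi_u$ only for $u$ in an interval of length at most $4\theta$. It follows that
\[
\int_0^{1/L}(\Psi_u)_\#(\Pi|_{U'_\theta})\,du\le CL\theta\,\Pi .
\]
Along each segment, $g(x)^2\lesssim\int_0^{1/L}(g^2+|\nabla g|^2)(\Psi_u(x))\,du$. Therefore
\begin{equation}\label{eq:trace}
\E[\one_{U'_\theta}g^2]\lesssim\theta\,\|g\|_{H^1}^2 .
\end{equation}
Let $\theta$ range over the numbers $2^j\eta\le1$ with $j\ge0$. Then $(s+\eta)^{-2}\le4+\sum_\theta4\theta^{-2}\one_{U_\theta}$. Let $E_i$ be the complement of the union of the sets $U_\theta\setminus U'_\theta$. That union has measure at most $L\zeta^3\le\zeta$. Now (b) follows from~\eqref{eq:trace} and $\sum_\theta\theta^{-1}\le2/\eta$.
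\end{proof}

\subsection{From Flows to Concentration}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Define $\Phi_*$ as $\Phi$, with $\log(s_i+\eta_i\bs_i)$ in place of $\log s_i$. Let $F$ be $1$-Lipschitz and $H=F\circ\Phi_*$. Then $H$ is Lipschitz on $K$, and $|\langle\nabla H,v\rangle|\le|v|_{G_*}$ almost everywhere.

We use the iteration of Gromov and Milman~\cite{GM83}. Put $q(a)=\Pi(H>a)$, and let $a$ be at least a median of $H$. Let $h$ be $\min\{1,(H-a)_+/(4\Gamma)\}$ minus its mean, and let $v$ be its flow. By~\eqref{eq:energy},
\[
\E h^2=\E\langle v,\nabla h\rangle\le\frac{\E[\one_{\{H>a\}}\one_E|v|_{G_*}]+\E[\one_{E^c}|v|_{G_*}]}{4\Gamma}
\le\frac{\sqrt{q(a)}+\sqrt{m\zeta}/\eta_0}{4}\sqrt{\E h^2}.
\]
Before centering, $h$ equals $0$ with probability at least $1/2$ and equals $1$ with probability at least $q(a+4\Gamma)$. So $\E h^2\ge q(a+4\Gamma)/2$, and
\[
q(a+4\Gamma)\le\tfrac14\big(q(a)+m\sqrt\zeta\big).
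\]
Iterating $\lceil L\rceil$ times, and doing the same for $-F$, gives
\begin{equation}\label{eq:concstar}
\Pi\big(|F\circ\Phi_*-\operatorname{med}(F\circ\Phi_*)|>5L\Gamma\big)\le2m\sqrt\zeta .
\end{equation}

It remains to compare $\Phi$ with $\Phi_*$. Let $y_i=s_i/\bs_i$, so that $|\Phi-\Phi_*|^2=\sum_i\log^2(1+\eta_i/y_i)$. Outside a set of measure $m\zeta^{1/8}$, all $y_i\ge\zeta^{1/8}$. There the indices outside $J$ contribute at most $m\zeta^{1/4}\le1$. For $i\in J$, the cases $y_i\ge\eta$ and $y_i<\eta$ both give $\log(1+\eta/y_i)\le L\eta/(y_i+\eta)$. Thus
\[
|\Phi-\Phi_*|\le1+LH_J,\qquad H_J:=\Big(\sum_{i\in J}\frac{\eta^2}{(y_i+\eta)^2}\Big)^{1/2}.
\]
The function $H_J$ is itself a $1$-Lipschitz function of $\Phi_*$, because $z\mapsto\min\{1,\eta\bs_ie^{-z}\}$ is $1$-Lipschitz. By Fact~\ref{fact:1d}(c),
\[
\E H_J^2\le|J|\int_0^\infty\frac{2\eta^2z}{(z+\eta)^3}\,dz=|J|\eta .
\]
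So~\eqref{eq:concstar} gives $H_J\le\sqrt{2|J|\eta}+5L\Gamma$ outside a set of measure $2m\sqrt\zeta$. The exceptional sets have total measure at most $4m\sqrt\zeta+m\zeta^{1/8}\le\xi$, and the lemma follows.
\end{proof}

\subsection{From Concentration to Isoperimetry}

The next lemma is a form of the inequality of Lee and Vempala~\cite[Section 5.1]{LV18}. We include the one-dimensional argument because we need all $t>0$ and a general potential.

\begin{lemma}\label{lem:rel}
Let $\nu\propto e^{-W}$ be a probability measure on $K$ with $\nabla^2W\succeq tG$. Every measurable partition of $K$ satisfies $\nu(S_3)\ge c\sqrt t\,\ell(S_1,S_2)\min\{\nu(S_1),\nu(S_2)\}$.
\end{lemma}

\begin{proof}
We use the localization lemma and the standard reduction to three intervals \cite{LS93,KLS95}. It suffices to treat a segment $u\mapsto x+uw$ in $K$, with a probability density $p$ proportional to $e^{-W}$ times a power of a positive affine function, where $S_3=(u_1,u_2)$ separates $S_1$ from $S_2$. Put $g(u)=|w|^2_{G(x+uw)}$. Then $(\log p)''\le-tg$, and $g$ is convex.

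Fix $u$ and let $\varsigma=(tg(u))^{-1/2}$. By convexity, $g\ge g(u)$ on one whole side of $u$, say the right. If $(\log p)'(u)\le1/\varsigma$, the mass to the right of $u$ is at most
\[
p(u)\int_0^\infty e^{z/\varsigma-z^2/(2\varsigma^2)}dz\le5\varsigma\,p(u).
\]
Otherwise logconcavity bounds the mass to the left of $u$ by $\varsigma p(u)$. So for $u\in(u_1,u_2)$ we have $p(u)\ge\frac15\sqrt{tg(u)}\min\{p(S_1),p(S_2)\}$. Integrate over $(u_1,u_2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:milman}]
Let $t=1/(4R^2)$. For $z=(z_0,z_1,\dots,z_m)\in\R^n\times\R^m$ define
\[
Q_z=\mathcal N(\sqrt t\,z_0,I)\otimes\bigotimes_{i=1}^m\mathrm{Gamma}(\text{shape }t,\ \text{rate }e^{z_i}).
\]
The Hellinger affinity of $Q_z$ and $Q_{z'}$ is
\[
e^{-t|z_0-z_0'|^2/8}\prod_i\cosh\big((z_i-z_i')/2\big)^{-t}\ge e^{-t|z-z'|^2/8}.
\]
The squared total variation distance is at most one minus the squared affinity. Hence
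\begin{equation}\label{eq:channel}
\|Q_z-Q_{z'}\|_{TV}\le\tfrac12\sqrt t\,|z-z'| .
\end{equation}

Draw $X\sim\Pi$ and then $Y\sim Q_{\Phi(X)}$. The law $\Pi^y$ of $X$ given $Y=y$ has density proportional to
\[
\pi(x)\exp\Big(\sqrt{t\beta}\,y_0\tp x-\frac{t\beta}2|x|^2\Big)\prod_is_i(x)^te^{-y_is_i(x)} .
\]
Its negative logarithm has Hessian at least $tG$. Applying Lemma~\ref{lem:rel} and averaging over $Y$ gives
\begin{equation}\label{eq:post}
\Pi(S_3)\ge c\sqrt t\,\ell(S_1,S_2)\,\E\min\{\Pi^Y(S_1),\Pi^Y(S_2)\}.
\end{equation}
Let $B=\{y:\Pi^y(S_1)\ge\Pi^y(S_2)\}$ and $F(z)=Q_z(B)$. The last expectation equals
\[
\PP(X\in S_2,Y\in B)+\PP(X\in S_1,Y\notin B)=\E[\one_{S_2}F\circ\Phi]+\E[\one_{S_1}(1-F\circ\Phi)].
\]
By~\eqref{eq:channel}, $F$ is $1/(4R)$-Lipschitz. So $F\circ\Phi$ is within $1/4$ of a constant, outside a set of measure $\xi$. If the constant is at least $1/2$, the first term is at least $(\Pi(S_2)-\xi)/4$. Otherwise the second term is at least $(\Pi(S_1)-\xi)/4$. Insert this in~\eqref{eq:post}.
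\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:iso}]
Let $J$ be the set of $\delta$-grazing constraints. Put $\eta=\min\{1,\sqrt{\rho/|J|}\}$, with $\eta=1$ if $J$ is empty. Lemma~\ref{lem:basic}(iv) shows that $\eta\ge\eta_0$.

We verify~\eqref{eq:energy}. This condition is invariant under affine changes of variables, so we work in coordinates where $\Sigma=I$. There the term $\beta I$ becomes a constant matrix $B$, and
\[
B+\sum_i\frac{a_ia_i\tp}{\bs_i^2}\preceq\rho I .
\]
Let $v$ be the flow of Lemma~\ref{lem:flow}. Apply Lemma~\ref{lem:hardy} to $g=a_i\tp v$, using (a) for $i\notin J$ and (b) for $i\in J$. With $E=\bigcap_iE_i$ we get
\[
\E[\one_E|v|_{G_*}^2]\lesssim\E|v|_B^2+\Big(\frac1{\delta^2}+\frac1\eta\Big)\E\sum_i\frac{(a_i\tp v)^2+\sum_j(a_i\tp\partial_jv)^2}{\bs_i^2}
\le\Big(\frac1{\delta^2}+\frac1\eta\Big)\rho\,\|v\|_{H^1}^2 .
\]
Also $G_*\preceq\eta_0^{-2}\rho I$ everywhere. So~\eqref{eq:energy} holds with $\Gamma^2\lesssim\rho/\delta^2+\rho/\eta$. We have $\rho/\eta+|J|\eta\le\rho+2\sqrt{\rho|J|}$ and $\rho\gtrsim1$. Lemma~\ref{lem:conc} now shows that
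\begin{equation}\label{eq:radius}
\Phi\text{ is concentrated at a radius }R\text{ with }1\le R\lesssim D .
\end{equation}
The theorem follows from Lemma~\ref{lem:milman}.
\end{proof}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Upper and Lower Bounds on the Mixing Time}

\begin{fact}[{\cite[Lemmas 2, 9 and 10]{JC25}}]\label{fact:overlap}
There is a universal step size $r\in(0,1]$ such that $\|\mathcal T_x-\mathcal T_y\|_{TV}\le4/5$ whenever $|x-y|_{G(x)}\le r/(10\sqrt n)$.
\end{fact}

The case $\beta=0$ of this fact follows by letting the regularization tend to zero.

\begin{lemma}\label{lem:upper}
If $\Phi$ is concentrated at radius $R\ge1$, then $\Tmix\lesssim nR^2$.
\end{lemma}

\begin{proof}
Let $2\xi<\Pi(S)\le1/2$. Put
\[
S_1=\{x\in S:\mathcal T_x(S^c)<\tfrac1{10}\},\qquad S_2=\{x\in S^c:\mathcal T_x(S)<\tfrac1{10}\},\qquad S_3=K\setminus(S_1\cup S_2).
\]
By reversibility, $\int_S\mathcal T_x(S^c)\,d\Pi\ge\Pi(S_3)/20$. If $\Pi(S_1)\le\Pi(S)/2$ or $\Pi(S_2)\le\Pi(S^c)/2$, then $\Pi(S_3)\ge\Pi(S)/2$.

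Suppose neither holds. For $x\in S_1$ and $y\in S_2$, Fact~\ref{fact:overlap} gives $\lambda:=|y-x|_{G(x)}>r/(10\sqrt n)$. Since $s_i(x+u(y-x))\le(1+u\lambda)s_i(x)$, we have
\[
\ell(x,y)\ge\int_0^1\frac{\lambda\,du}{1+u\lambda}=\log(1+\lambda)\ge\frac c{\sqrt n}.
\]
Lemma~\ref{lem:milman} gives $\Pi(S_3)\ge c(\Pi(S)-2\xi)/(R\sqrt n)$.

So the lazy walk has $2\xi$-conductance $\phi\ge c/(R\sqrt n)$. By~\cite{LS93}, its total variation distance after $k$ steps from an $M$-warm start is at most $2M\xi+Me^{-k\phi^2/2}$. Since $2M\xi=\epsilon/2$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:lower}
For every $\theta\ne0$, we have $\displaystyle\Tmix\ge\frac{n\,\theta\tp\Sigma\theta}{256\,\E[\theta\tp G^{-1}\theta]}$.
\end{lemma}

\begin{proof}
Let $T=\Tmix$, let $(X_k)$ be the stationary walk, and put $Y_k=\theta\tp X_k$. The lazy kernel is self-adjoint with spectrum in $[0,1]$, where $1-\lambda^T\le T(1-\lambda)$. This gives the Markov type inequality of~\cite{Bal92},
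\[
\E(Y_T-Y_0)^2\le T\,\E(Y_1-Y_0)^2\le\frac Tn\,\E[\theta\tp G^{-1}\theta].
\]
Let $q_1$ be the median of $Y_0$ and $q_2$ its upper quartile. Fact~\ref{fact:1d}(a) gives $q_2-q_1\ge\sd(Y_0)/4$. Conditioning on $Y_0\le q_1$ gives a $2$-warm start, so $\PP(Y_T\ge q_2\mid Y_0\le q_1)\ge1/4-\epsilon\ge1/8$. Hence $\E(Y_T-Y_0)^2\ge\theta\tp\Sigma\theta/256$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The upper bound follows from~\eqref{eq:radius} and Lemma~\ref{lem:upper}. For the lower bound, let $w=G(\bar x)^{-1}\theta$, so that $\theta=\beta w+\sum_ia_i(a_i\tp w)/\bs_i^2$. By Cauchy--Schwarz,
\[
\theta\tp G(x)^{-1}\theta=\sup_{|z|_{G(x)}=1}(\theta\tp z)^2\le\beta|w|^2+\sum_i\frac{(a_i\tp w)^2s_i(x)^2}{\bs_i^4}.
\]
Since $\E s_i^2\le2\bs_i^2$, we obtain $\E[\theta\tp G^{-1}\theta]\le2\,\theta\tp G(\bar x)^{-1}\theta$. The supremum of $\theta\tp\Sigma\theta/\theta\tp G(\bar x)^{-1}\theta$ is $\rho$, so Lemma~\ref{lem:lower} gives $\Tmix\ge n\rho/512$.
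\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Take $\delta=1/2$ in Theorem~\ref{th:main}, and use $N(\delta)\le m$ or Lemma~\ref{lem:basic}(iii).

For the example, let $\eta=\sqrt{\rho_0/n}$. Use the variables $(x_1,\dots,x_{n-1},y)$, the potential $f=\sum_jx_j$ with $\beta=0$, and the $2n$ constraints
\[
x_j>0,\qquad x_j+\eta y>0,\qquad 0<y<1 .
\]
The coordinates are independent: each $x_j$ is standard exponential and $y$ is uniform. For a vector $(z,z_y)$,
\[
|(z,z_y)|_{G(\bar x)}^2=|z|^2+\sum_j\frac{(z_j+\eta z_y)^2}{(1+\eta/2)^2}+8z_y^2 .
\]
Hence $\rho=\Theta(1+n\eta^2)=\Theta(\rho_0)$.

At a point with $x_j\le\eta$, the two constraints involving $x_j$ contribute at least
\[
\frac{z_j^2}{\eta^2}+\frac{(z_j+\eta z_y)^2}{4\eta^2}\ge\frac{z_y^2}5
\]
to the squared norm. The constraints on $y$ contribute at least $z_y^2$. Let $B$ be the number of indices with $x_j\le\eta$. Then $e_y\tp G^{-1}e_y\le5/(1+B)$. The variable $B$ is binomial with $n-1$ trials and success probability at least $\eta/2$, so $\E(1+B)^{-1}\le2/(n\eta)$. Lemma~\ref{lem:lower} with $\theta=e_y$ gives $\Tmix\ge cn^2\eta\ge c\,n\sqrt{m\rho}$.
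\end{proof}

\subsection{Perturbed Constraints Do Not Graze}

A grazing constraint has an abrupt end in the lower tail of its slack, even after the constraint is deleted. We show that a perturbed direction has no such end. For a logconcave probability measure $\nu$ with mean $x_\nu$, and $0<p<1$, define the tail average
\[
h_p(a)=\max\big\{\E_\mu[a\tp(X-x_\nu)]:\ \mu\text{ a probability measure},\ \mu\le\nu/p\big\}.
\]
If $\Cov\nu\preceq I$, then Fact~\ref{fact:1d}(a) gives $|\E_\mu X-x_\nu|\le\log(1/p)+2$ for all such $\mu$. In that case
\begin{equation}\label{eq:lip}
h_p\text{ is }(\log(1/p)+2)\text{-Lipschitz}.
\end{equation}

\begin{lemma}\label{lem:gap}
Suppose $\|\Cov\nu\|=1$ and $\tr\Cov\nu=n/\chi_\nu$. Assume $\sqrt n/\chi_\nu\ge L^{C_1}$ for a sufficiently large universal $C_1$. Let $a=a^0+\sigma g/\sqrt n$ with $g\sim\mathcal N(0,I)$. With probability at least $1-4\zeta$,
\[
h_{\zeta/2}(a)-h_\zeta(a)\ge\frac{\sigma}{144L\chi_\nu}.
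\]
\end{lemma}

\begin{proof}
Assume $x_\nu=0$. Under $\nu\otimes\nu$, the function $|X-X'|$ has second moment $2n/\chi_\nu$. By Fact~\ref{fact:kls}, it is within $CL^C$ of $\sqrt{2n/\chi_\nu}$ outside an event of probability $\zeta^3$. Therefore every probability measure $\mu\le\nu/\zeta$ satisfies
\[
\E_{\mu\otimes\mu}|X-X'|\ge\sqrt{n/\chi_\nu}.
\]

For $0<\tau<1$ write $a=a'+\tau\sigma g''/\sqrt n$, where $a'=a^0+\sqrt{1-\tau^2}\,\sigma g'/\sqrt n$ and $g',g''$ are independent standard Gaussians. Let $\mu$ attain $h_\zeta(a')$, and draw $X,X'$ independently from $\mu$. Of these two points, the one with the larger value of $a\tp x$ has law at most $2\mu\le2\nu/\zeta$. Hence
\[
h_{\zeta/2}(a)\ge a\tp\E_\mu X+\tfrac12\E_{\mu\otimes\mu}|a\tp(X-X')| .
\]
The mean absolute value of a Gaussian is at least $2/3$ of its standard deviation. Averaging over $g''$ and then over $g'$ gives
\[
\E h_{\zeta/2}(a)\ge\E h_\zeta(a')+\frac{\tau\sigma}{3\sqrt{\chi_\nu}} .
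\]
The laws of $a$ and $a'$ can be coupled at expected distance at most $\tau^2\sigma$, by using the same Gaussian vector for both. So~\eqref{eq:lip} gives $\E h_\zeta(a')\ge\E h_\zeta(a)-2L\tau^2\sigma$. With $\tau=1/(12L\sqrt{\chi_\nu})$ we conclude that
\[
\E h_{\zeta/2}(a)-\E h_\zeta(a)\ge\frac{\sigma}{72L\chi_\nu}.
\]
By~\eqref{eq:lip} and Gaussian concentration, each of the two variables is within $2L\sigma\sqrt{2L/n}$ of its mean with probability at least $1-2\zeta$. By hypothesis, this deviation is at most $\sigma/(288L\chi_\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:smooth}]
The lower bound is part of Theorem~\ref{th:main}. Corollary~\ref{cor:all} gives $\Tmix\lesssim n^{3/2}\rho$ for every outcome. So we may assume $n\ge L^{4C_1+4}$, and we need only consider outcomes with $\chi/\sigma\le n^{1/4}$.

Let $\nu_i\propto e^{-f}\one_{K_{-i}}$, whenever this defines a probability measure. It does not depend on $g_i$. Condition on the other perturbations, and apply Lemma~\ref{lem:gap} to a rescaling of $\nu_i$ and the direction $-a_i$, provided $\nu_i$ meets the hypothesis on $\chi_{\nu_i}$. With probability at least $1-5m\zeta$, all these applications succeed and all $|a_i|\le3$. Fix such an outcome with $0<Z<\infty$.

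Suppose that constraint $i$ is $\delta$-grazing, and put $d=\delta\bs_i$. It is not cutting, so Lemma~\ref{lem:basic}(ii) shows that $\Pi_i$ has total mass at most $3$. Thus $\nu_i$ exists and $\Pi\le3\nu_i$. By Lemma~\ref{lem:basic}(i), $\Cov\nu_i$ and $\Sigma$ agree within constant factors. In particular $\nu_i$ meets the hypothesis of Lemma~\ref{lem:gap}. Writing $q(p)=\min\{\E_\mu s_i:\mu\le\nu_i/p\}$, where $\mu$ ranges over probability measures, we get
\begin{equation}\label{eq:gap}
q(\zeta)-q(\zeta/2)\gtrsim\sigma\|\Sigma\|^{1/2}/\chi .
\end{equation}
The constraint is not far, so $\nu_i(s_i\le d)\ge\Pi(s_i\le d)>\zeta$. This gives $q(\zeta)\le d$. It is not cutting, so $\nu_i(s_i\le-d)<\zeta^2$. By Fact~\ref{fact:1d}(b),
\[
q(\zeta/2)\ge-d-\frac2\zeta\,\E_{\nu_i}(-s_i-d)_+\ge-d-C\zeta\|\Sigma\|^{1/2}.
\]
The last term is negligible in~\eqref{eq:gap}, because $\sigma/\chi\ge n^{-1/4}$. Hence $d\gtrsim\sigma\|\Sigma\|^{1/2}/\chi$. Lemma~\ref{lem:basic}(iii) gives $\bs_i\le12L\|\Sigma\|^{1/2}$, and so $\delta\gtrsim\sigma/\chi$.

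It follows that $N(\delta)=0$ for some $\delta\gtrsim\sigma/\chi$. Apply Theorem~\ref{th:main}.
\end{proof}

\subsection{The Three Families}\label{sec:families}

\begin{proof}[Proof of Corollary~\ref{cor:birk}]
We work in the affine hull of the polytope with the Frobenius inner product. Every entry has mean $1/k$, so $G(\bar x)=k^2I$. Row and column permutations act irreducibly on the matrices with zero line sums. Hence $\Sigma$ is a multiple of the identity. Its trace is $k^2\Var(X_{11})\le1$, so $\rho\le k^2/(k-1)^2\le4$. By Theorem~\ref{th:main}, Lemma~\ref{lem:basic}(iv) and symmetry, it suffices to show that the constraint $X_{11}>0$ is $\frac12$-cutting for large $k$.

Let $p,q\in\R^{k-1}$ be the first column and first row without the entry $X_{11}$. They range over part of the linear space $\{\sum p_i=\sum q_j\}$, and $X_{11}=1-\sum p_i$. The fiber over $(p,q)$ is the set $P(p,q)$ of positive $(k-1)\times(k-1)$ matrices with row sums $1-p_i$ and column sums $1-q_j$. It has dimension $(k-2)^2$. Volume is a constant multiple of $\operatorname{vol}P(p,q)\,d(p,q)$.

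By Markov's inequality and Fact~\ref{fact:1d}, with probability at least $1/2$ we have $X_{11}\le4/k$ and all $p_i,q_j\le2\log k/k$. On this event, dilate $(p,q)$ to $(p',q')=(1+6/k)(p,q)$. The dilation has Jacobian at least one. The new corner entry is at most $4/k-(6/k)(1-4/k)\le-1/k$. With $\lambda=24\log k/k^2$,
\[
1-p_i'\ge(1-\lambda)(1-p_i),\qquad 1-q_j'\ge(1-\lambda)(1-q_j).
\]
The differences between the two sides are the line sums of some nonnegative matrix. So $P(p',q')$ contains a translate of $(1-\lambda)P(p,q)$. After the constraint is deleted, the set $\{X_{11}\le-1/k\}$ therefore has mass at least
\[
\tfrac12(1-\lambda)^{(k-2)^2}\ge\tfrac12k^{-48}\ge\zeta^2 .\qedhere
\]
\end{proof}

For the next proof we record a volume estimate. Suppose that $f$ is strongly convex. The untruncated distribution has density at most $(\beta/2\pi)^{n/2}$. Condition it on a convex set of mass at least $e^{-\Lambda n}$, and put $\omega=e^{-\Lambda-1/2}/2$. A ball of radius $R$ has volume at most $(2\pi eR^2/n)^{n/2}$. So under the conditioned measure,
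\begin{equation}\label{eq:ball}
\text{every ball of radius }\omega\sqrt{n/\beta}\text{ has probability at most }2^{-n}.
\end{equation}
Its covariance thus has trace at least $\omega^2n/(2\beta)$. The covariance is at most $I/\alpha$ by the Brascamp--Lieb inequality. For $\Pi$ this gives $\chi\le C\kappa e^{2\Lambda}$.

\begin{proof}[Proof of Corollary~\ref{cor:rand}]
The lower bound holds because $\rho\gtrsim1$. Since $\rho\le m+1$, Corollary~\ref{cor:all} lets us assume $n\ge C_\Lambda L^C$. We have $\chi\le C_\Lambda$, and the proof of Theorem~\ref{th:smooth} with $a_i^0=0$ and $\sigma=1$ fails with probability at most $5m\zeta$. So it suffices to prove $\rho\lesssim C_\Lambda(1+m/n)$ outside an event of probability $Cm\zeta$. Now
\[
\rho\le1+\|A\|^2/\min_i\bs_i^2,
\]
and $\|A\|\le2+\sqrt{m/n}$ with probability at least $1-\zeta$. It remains to bound each $\bs_i$ from below.

Condition on $(a_j)_{j\ne i}$, and let $\nu$ be the standard Gaussian conditioned on $K_{-i}$. We may assume that $K_{-i}$ has Gaussian measure at least $e^{-\Lambda n}$. The relative entropy of $\nu$ is then at most $\Lambda n$, so $|x_\nu|^2\le2\Lambda n$. Let $k=\lceil C_\Lambda L\rceil$ and draw $2^k$ independent points from $\nu$. By~\eqref{eq:ball}, with probability at least $1/2$ they are pairwise $\omega\sqrt n$ apart. The point that maximizes $a_i\tp x$ has law at most $2^k\nu$. Sudakov's minoration therefore gives $\E h_{2^{-k}}(a_i)\ge c\omega\sqrt k$.

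By~\eqref{eq:lip} and Gaussian concentration, with probability at least $1-2\zeta$ over $a_i$,
\[
h_{2^{-k}}(a_i)\ge c\omega\sqrt k-1,\qquad a_i\tp x_\nu\ge-2\sqrt{\Lambda L}.
\]
Since $b_i\le1$, our choice of $k$ gives a probability measure $\mu\le2^k\nu$ with $\E_\mu s_i\ge1$. On the other hand, Fact~\ref{fact:1d} gives $\nu(s_i>u)\le\Pi(s_i>u)\le e^{2-u/\bs_i}$ for $u\ge0$. Thus $\E_\mu s_i\le(k+3)\bs_i$, and $\bs_i\ge1/(k+3)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ind}]
Here parallel lines do reach the facets, and the classical Hardy inequality replaces Lemma~\ref{lem:hardy}. Let $W''\le\lambda$ on $(0,\infty)$, let $g$ be smooth with compact support there, and put $\psi=ge^{-W/2}$. Integration by parts gives
\[
\int g'^2e^{-W}=\int\psi'^2+\int\Big(\frac{W'^2}4-\frac{W''}2\Big)\psi^2 .
\]
Hardy's inequality $\int\psi^2/u^2\le4\int\psi'^2$ then yields
\begin{equation}\label{eq:hardy1d}
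\int\frac{g^2}{u^2}e^{-W}\le\int(4g'^2+2\lambda g^2)e^{-W}.
\end{equation}
For $W\in C^2([0,\infty))$ this extends by density to all $g\in H^1(e^{-W})$ with $g(0)=0$.

Rescale so that $\alpha=1$. Then $\Sigma\preceq I$ and $\beta=\kappa$. The vector $w_i=A\tp(AA\tp)^{-1}e_i$ satisfies $Aw_i=e_i$ and $|w_i|^2=\Delta_{ii}$. A line in direction $w_i$ that meets $K$ does so in a half-line. This half-line starts on facet $i$ and is parametrized by $s_i$. Let $v$ be the flow of Lemma~\ref{lem:flow}. Applying~\eqref{eq:hardy1d} on these half-lines with $\lambda=\kappa\Delta_{ii}$ gives
\[
\E\frac{(a_i\tp v)^2}{s_i^2}\le4\kappa\Delta_{ii}\|a_i\tp v\|_{H^1}^2 .
\]
Since $\sum_i\Delta_{ii}a_ia_i\tp\preceq\gamma I$ and $\gamma\ge1$, we get $\E|v|_G^2\le5\kappa\gamma\|v\|_{H^1}^2$. As $G_*\preceq G$, condition~\eqref{eq:energy} holds with $J=\emptyset$, $E=K$ and $\Gamma^2\lesssim\kappa\gamma$. Apply Lemmas~\ref{lem:conc} and~\ref{lem:upper}.
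\end{proof}

\section{Discussions}\label{sec:disc}

Theorem~\ref{th:iso} concerns the target distribution, so it applies to other samplers. For example, consider the chain that draws $y\sim Q_{\Phi(x)}$ with shape $t\ge1$ and then moves to a point drawn from $\Pi^y$. For uniform targets this is the ideal proximal sampler of~\cite{GSTY26}. By~\eqref{eq:channel}, its transitions from $x$ and $x'$ are within total variation distance $\frac12\sqrt t\,\ell(x,x')$. The proof of Lemma~\ref{lem:upper} shows that its lazy version mixes in $\Ot(tD^2)$ iterations from a warm start. On the Birkhoff polytope this is $\Ot(t)$, in place of $\Ot(tm)$.

Two limitations remain. First, when many constraints graze, our bounds differ by a factor as large as $\Ot(\sqrt n)$. Corollary~\ref{cor:all} shows that $\rho$ alone cannot close this gap. In that example Lemma~\ref{lem:lower} is still tight, and we do not know whether it is tight up to logarithms on every instance. Second, our upper bounds depend polynomially on $\log(M/\epsilon)$, and we have not optimized the exponent. They are therefore results for warm starts. Using them from a cold start would require an annealing path along which $\rho$ and $N(\delta)$ stay small.

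\end{document}
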